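# Active Exploration Must Look Forward: Tight Bounds for Policy Identification in Kernel MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator lets a reinforcement learning agent decide where to collect data. The AE-LSVI algorithm of Li et al. (2023) uses this freedom sequentially to learn a policy that is $\epsilon$-optimal from every initial state. We determine how much this adaptivity gains, and how much it could gain, for horizon $H$ and a Matérn-$\nu$ kernel on $d$-dimensional states. Let $q=d/\nu$. However it is tuned, AE-LSVI needs order $T_0=H^{1+q}(H/\epsilon)^{2+q}$ episodes, as does every method that selects queries by backward induction. For $\nu<2$ and $q\ge3$, a design fixed in advance already attains $T_0$ up to logarithms. If also $q\ge 4K-2$, the minimax complexity with $K$ rounds of queries is
$$\tilde\Theta\big(T_0^{1/K}+(H/\epsilon)^{2+q}\big).$$
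For a fixed initial state and horizon, we find the exact rate for each number of rounds, for all $\nu$ with $q\ge3$.

## 1 Introduction

When a simulator is expensive, it is natural to let earlier answers guide later queries. Li et al. (2023) develop this idea for kernel MDPs. Their algorithm, AE-LSVI, computes upper and lower value estimates by backward induction and queries the state where they differ most. It does well in their experiments with shifted initial states, but their bounds show no advantage over non-adaptive designs. In tabular MDPs there is no worst-case advantage to find, up to logarithms (Azar et al., 2013).

We show that in kernel MDPs the advantage can be an arbitrarily large power of the horizon, and that the sampling rule of AE-LSVI cannot obtain it. Errors add up over $H$ steps, so the states that trajectories visit must be learned very precisely. A guarantee for all initial states seems to require this precision everywhere. It does not, because the dynamics can concentrate on only a limited number of places. Those places at step $h$ are revealed by samples from step $h-1$, which backward induction never consults when it chooses a query for step $h$.

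**Contributions.** We prove a lower bound for all backward sampling rules, including AE-LSVI with any bonus and regularizer. We then construct MDPs in which each round of queries uncovers only one link of a chain of rare transitions. This limits $K$ rounds to taking the $K$-th root of the non-adaptive complexity. Finally, we give an algorithm that attains this root under the assumption used by Li et al. At fixed relative accuracy $\epsilon/H$, it lowers the cost from $H^{1+d/\nu}$ episodes to less than $H^4$, using about $d/(4\nu)$ rounds.

## 2 Problem Statement

We consider episodic MDPs with states $\mathcal S=[0,1]^d$, actions $\mathcal A=\{-1,1\}$, horizon $H$, transitions $P_h$ and deterministic rewards $r_h\in[0,1]$. Write $P_hV(s,a)=\mathbb E_{s'\sim P_h(\cdot|s,a)}V(s')$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k_\nu(s,s')\mathbf 1\{a=a'\}$, where $k_\nu$ is a Matérn kernel with $k_\nu(s,s)=1$. We work under the condition of Yang et al. (2020), which is Assumption 1 of Li et al.

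**Assumption 1.** $\|r_h+P_hV\|_{\mathcal H}\le BH$ for all $h$ and all measurable $V:\mathcal S\to[0,H]$. The constant $B\ge1$ is known.

A query $(h,s,a)$ returns $r_h(s,a)$ and a fresh sample from $P_h(\cdot|s,a)$. A learner with a budget of $T$ *episodes* makes at most $T$ queries at each step $h$. It then outputs a policy $\hat\pi$, which may use all the data. Its loss is
$$\mathcal L(s)=V_1^*(s)-V_1^{\hat\pi}(s).$$
The main goal is $\|\mathcal L\|_\infty\le\epsilon$. We also study the loss at the fixed initial state $s_\circ=(1,\dots,1)$.

We compare two classes of learners.

- A **$K$-round learner** submits its queries in $K$ batches. Each batch may depend on the answers to earlier batches.
- A **backward learner** visits the steps in a fixed order, such as episode by episode. Each step-$h$ query depends only on internal randomness and on data already collected at steps $h,\dots,H$. It may adapt after every query.

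AE-LSVI is backward for every bonus and regularizer, provided ties are broken without consulting data from earlier steps. Indeed, its step-$h$ query is determined by two $Q$-estimates computed from steps $h,\dots,H$. Random sampling and uncertainty sampling are also backward.

The *complexity* of a class is the least $T$ for which one of its learners achieves $\|\mathcal L\|_\infty\le\epsilon$ with probability at least $3/4$ on every MDP satisfying Assumption 1. Constants $c,C$ may depend on $d$, the kernel, $B$ and $K$. The symbols $\lesssim$, $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(TH/\delta)$, where $\delta\le1/2$ is the failure probability.

## 3 FM-VI Algorithm

FM-VI (Forward Marking with Value Iteration) spends $K-1$ rounds finding where the dynamics concentrate. It fits values on the last round. Set
$$L=C\log(TH/\delta),\qquad n=\lfloor T/L^{d+2}\rfloor,\qquad J=\lceil\nu^{-1}\log_2n\rceil,\qquad \alpha=\nu+d/2,$$
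with $C$ sufficiently large.

A *cube of level* $i\in\{0,\dots,J\}$ is a cell of the dyadic partition of $\mathcal S$ with side $2^{-i}$. We cut each cube into at most $(4J)^d$ *boxes*, along the hyperplanes where a coordinate equals $2^{-l}$ or $1-2^{-l}$, $1\le l\le2J$. These cuts serve only to control variances near the boundary. In each box we place a rescaled copy of a fixed tensor grid with $\lceil\alpha\rceil$ points per axis. An *anchor* of a cube is a pair $(z,a)$, where $z$ is one of its grid points and $a$ is an action. For a family $U$ of cubes of one level, $|U|$ is their number, and we also write $U$ for their union.

**Algorithm 1 (FM-VI).**

1. Set weights $\omega_h(I)=\mathrm{vol}(I)$ for all steps $h$ and cubes $I$, except that $\omega_1(I)=1$ if $s_\circ\in I$.
2. For rounds $\ell=1,\dots,K$:
   - **Query.** At every step $h$, query every anchor of every cube $I$ exactly $n_I=\lfloor n\omega_h(I)\rfloor$ times. Let $\hat P$ denote the empirical next-state law of an anchor in this round.
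   - **Mark** (if $\ell<K$). Treat each $h<H$, level $i$ and $t\in\{1,\frac12,\dots,2^{-Jd}\}$ separately, starting with no marks. While some step-$h$ anchor, of any cube $I$ with $n_I\ge1$, and some nonempty family $U$ of unmarked level-$i$ cubes satisfy
   $$\hat P(U)\ge\sqrt{|U|t}+|U|L/n_I,\tag{1}$$
   give the cubes of $U$ the mark $t$ for step $h+1$.
   - **Reweight** (if $\ell<K$). For $h\geq2$, reset $\omega_h(I)$ to the largest of $\mathrm{vol}(I)$ and the marks of $I$ for step $h$.
3. Set $W_{H+1}=0$. For $h=H,\dots,1$, using only round $K$:
   - At each anchor with $n_I\ge2$, compute the sample mean $\bar Y$ and sample variance $\hat\sigma^2$ of $r_h/H+W_{h+1}(s')$.
   - Let $\hat f_h\in\mathcal H$ have least norm subject to $|\hat f_h-\bar Y|\le\hat\sigma\sqrt{L/n_I}+L/n_I$ at all these anchors.
   - Let $Q_h$ be $\hat f_h$ clipped to $[0,(H-h+1)/H]$. Set $W_h=\max_aQ_h(\cdot,a)$ and let $\hat\pi_h$ be greedy for $Q_h$.

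If the budget would be exceeded or a fit is infeasible, the algorithm returns any policy. We write $\omega_h^\ell$ for the weights used in round $\ell$. Condition (1) can be checked by sorting cubes by frequency, and each fit is a finite convex quadratic program.

## 4 Theoretical Results

Define
$$q=\frac d\nu,\qquad\gamma=\frac1{1+q},\qquad\theta_K=\frac1{2+q}+\frac{K-1}{1+q},\qquad\theta_*=\frac{2+q}{4(1+q)},$$
$$\Phi_K(T)=\min\Big\{1,\ \big(H^{1+q}/T^K\big)^{1/(2+q)},\ HT^{-\theta_K}\Big\}.$$
Our lower bounds hold for every dimension and smoothness. The proof is in Appendix A.2.

**Theorem 4.1.** Fix $d$, the kernel and $K$. There are $B_0,c>0$ such that, for all $B\ge B_0$, $H\ge K+2$ and $T\ge1$, each statement below holds with probability at least $1/3$ on some MDP satisfying Assumption 1. The MDP may depend on the learner and the statement.

- (a) For any $K$-round learner, $\mathcal L(s_\circ)\ge cH\Phi_K(T)$.
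- (b) For any backward learner, $\mathcal L(s_\circ)\ge cH\Phi_1(T)$.
- (c) For any learner, $\|\mathcal L\|_\infty\ge cHT^{-\theta_1}$.
- (d) For any learner, $\mathcal L(s_\circ)\ge cT^{-\theta_*}$.

The next theorem, proved in Appendix A.3, gives the corresponding upper bounds.

**Theorem 4.2.** Let $q\ge3$ and $\nu<2$. Under Assumption 1, with probability at least $1-\delta$, FM-VI satisfies both
$$\mathcal L(s_\circ)\lesssim H\Phi_K(T)+H^2T^{-\theta_*},\qquad \|\mathcal L\|_\infty\lesssim H\Phi_K(T)+H^2T^{-\theta_*}+HT^{-\theta_1}.$$
For $q\geq 3$ and $\nu\ge2$, the same bounds hold with $HT^{-\theta_K}$ in place of $\Phi_K(T)$.

Together they determine the complexity jointly in $H$ and $\epsilon$.

**Corollary 4.3.** Let $\nu<2$, $q\ge\max\{3,4K-2\}$, $B\ge B_0$, $H\ge K+2$ and $0<\epsilon\le c_0H$, for a small constant $c_0$. Put $T_0=H^{1+q}(H/\epsilon)^{2+q}$. The complexity of backward learners is $\tilde\Theta(T_0)$, and that of $K$-round learners is
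$$\tilde\Theta\big(T_0^{1/K}+(H/\epsilon)^{2+q}\big).$$

Thus unlimited backward adaptivity is worth one round in the worst case. For the Laplace kernel ($\nu=1/2$) with $d=10$, the complexities up to logarithms are:

| Accuracy | Backward | $K=1$ | $K=2$ | $K=3$ | $K=5$ |
|---|---|---|---|---|---|
| $\epsilon=c_0H$ | $H^{21}$ | $H^{21}$ | $H^{10.5}$ | $H^{7}$ | $H^{4.2}$ |
| $\epsilon=1$ | $H^{43}$ | $H^{43}$ | $H^{22}$ | $H^{22}$ | $H^{22}$ |

When $\epsilon\le1$ we have $T_0^{1/2}\le(H/\epsilon)^{2+q}$. In the range of the corollary, two rounds are then optimal among all learners, by Theorem 4.1(c).

The separation persists for smoother Matérn kernels. Take any $\nu$, $q\geq3$, $\epsilon=c_0H$ and $K$ with $\theta_K\ge\theta_*$. Backward learners need $\Omega(H^{1+q})$ episodes. FM-VI needs $\tilde O(H^{1/\theta_*})$, and $1/\theta_*<4$ in every dimension.

## 5 Application to Planning from a Fixed Initial State

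Li et al. contrast uniform guarantees with guarantees for one initial state. At fixed horizon, one round already attains the optimal uniform rate $T^{-\theta_1}$. For a single initial state, further rounds improve the exponent.

**Corollary 5.1.** Let $q\ge3$ with $\nu$ arbitrary, let $B\ge B_0$, and fix $H\ge K+2$. At confidence $3/4$, the minimax value of $\mathcal L(s_\circ)$ is

- $\tilde\Theta(T^{-\theta_1})$ for backward learners;
- $\tilde\Theta(T^{-\min\{\theta_K,\theta_*\}})$ for $K$-round learners;
- $\tilde\Theta(T^{-\theta_*})$ for unrestricted learners.

Each round adds exactly $\nu/(\nu+d)$ to the exponent until it reaches $\theta_*$. For sufficiently large fixed $H$ and $B$, the number of rounds necessary and sufficient for the unrestricted rate is therefore
$$\Big\lceil\frac{2+q}4+\frac1{2+q}\Big\rceil .$$

## 6 Related Work

For kernel MDPs with a generative model, Yeh et al. (2023) and Kayal et al. (2025) obtain the rate $\epsilon^{-2-q}$ by non-adaptive uncertainty sampling. The episodic bound of Kayal et al. is $\tilde O((H^3/\epsilon)^{2+q})$. The exponent of $\epsilon$ agrees with the bandit lower bound of Scarlett et al. (2017). Theorem 4.1(c) is their hidden-bump argument, moved from actions to initial states.

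The closest recent work is Hu and Simchi-Levi (2026), who determine the online minimax regret for Sobolev kernels at fixed horizon. They also combine local polynomials with a shared RKHS bound on the local errors. Our $\theta_*$ is one minus their exponent $e_B$ with the action dimension formally set to zero, and we do not claim this exponent as new. They assume bounded Lebesgue transition densities. In that case the uniform design already covers every step $h\geq2$: inequality (9) below holds with $m=0$. Assumption 1 allows the dynamics to concentrate at unknown places, and our hard instances, whose transitions have finite support, rely on this.

Zanette (2021) and Johnson et al. (2024) prove that adaptivity is needed in discounted problems with linearly realizable values. Their constructions use infinite action sets and exact feedback. Maiti et al. (2026) give a polynomial adaptivity gap for linear bandits, and Li and Scarlett (2022) study batched kernel bandits under cumulative regret. We are not aware of an earlier tight trade-off between rounds and samples for kernel MDPs, or of a lower bound for backward sampling rules.

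Several ideas in our proofs are borrowed. The chain is a probabilistic form of pointer chasing (Nisan and Wigderson, 1993). Small absorption probabilities and the total-variance argument follow Azar et al. (2013). The stopping-time partition is due to Birman and Solomyak (1967). Growing a query set from observed successors is familiar from local-access planning (Yin et al., 2022).

## 7 Conclusion

No tuning or reanalysis of AE-LSVI can take it below $T_0$ episodes on Matérn MDPs. Passing information forward can, and $K$ rounds yield exactly the $K$-th root until the cost of the first step takes over. We leave open the exact horizon exponent for $\nu\ge2$ or $q<4K-2$, and our upper bounds do not treat $q<3$. The constants and the powers of the logarithms grow with $d$ and $K$.

## A Appendix

### A.1 Auxiliary Results

Put $b_i=2^{-i\nu}$, so that a level-$i$ cube has volume $b_i^q$. Recall that $\|g\|_\infty\le\|g\|_{\mathcal H}$. We use four standard facts.

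**(F1)** The RKHS of $k_\nu$ on $\mathcal S$ consists of the restrictions of $W^{\alpha,2}(\mathbb R^d)$, with equivalent norms (Wendland, 2005).

**(F2)** Let $|g|_I^2$ be the squared Sobolev–Slobodeckij seminorm of order $\alpha$ of $g(\cdot,a)$ on $I$, summed over $a$. For disjoint cubes, $\sum_I|g|_I^2\le C\|g\|_{\mathcal H}^2$. On a level-$i$ cube $I$, each $g(\cdot,a)$ is uniformly within $Cb_i|g|_I$ of a polynomial of degree less than $\alpha$ (Birman and Solomyak, 1967; Dupont and Scott, 1980).

**(F3)** If $\nu<2$ and $\|G\|_{W^{\alpha,2}(\mathbb R^d)}\le1$, then $|G(s+x)+G(s-x)-2G(s)|\le C|x|^\nu$ and $|G(s+x)-G(s)|\le C|x|^{\nu/2}$ (Triebel, 1983).

**(F4)** For $N\ge2$ i.i.d. variables in $[0,1]$ with variance $\sigma^2$, with probability at least $1-5e^{-x}$,
$$|\bar Y-\mathbb EY|\le\hat\sigma\sqrt{2x/N}+\frac{7x}{3(N-1)},\qquad\hat\sigma\le\sigma+\sqrt{\frac{2x}{N-1}}$$
(Maurer and Pontil, 2009, Theorems 4 and 10).

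We may assume that $n$ exceeds a large constant, since otherwise Theorem 4.2 follows from $\mathcal L\le H$.

**Lemma A.1.** If $|F|\le1$, then $\|P_hF\|_{\mathcal H}\le2B$. For disjoint measurable sets $U_1,\dots,U_p$, we have $\sum_j\|P_h\mathbf 1_{U_j}\|_{\mathcal H}^2\le4B^2$.

*Proof.* Apply Assumption 1 to $HF_+$ and $HF_-$ and subtract. For the second claim, average the squared bound over $F=\sum_j\pm\mathbf 1_{U_j}$ with independent uniform signs. ∎

**Lemma A.2.** Let $\|g\|_{\mathcal H}\le2B$ and $n^{-1/3}\le\tau\le2B$. There is a partition of $\mathcal S$ into cubes, at most $C(b_i/\tau)^2$ of them at level $i$, such that for $s$ in a cube $I$ of the partition,
$$|g(s,a)|\le\tau/2+\Lambda\max_z|g(z,a)|.\tag{2}$$
Here $z$ ranges over the grid in the box of $I$ containing $s$, and $\Lambda$ is a constant.

*Proof.* A polynomial of degree less than $\alpha$ is bounded on a box by $\Lambda$ times its maximum modulus on the grid. By affine invariance, $\Lambda$ does not depend on the box. Hence (F2) gives (2) with $C'b_i|g|_I$ in place of $\tau/2$.

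Starting from $\mathcal S$, split a cube whenever $C'b_i|g|_I>\tau/2$. No level-$J$ cube splits, because $b_J\le1/n$. By (F2), at most $C(b_i/\tau)^2$ level-$i$ cubes split, and each has $2^d$ children. At level zero the count holds because $\tau\le2B$. ∎

**Lemma A.3.** Let $\nu<2$ and $W:\mathcal S\to[0,1]$, and put $\sigma^2=P_hW^2-(P_hW)^2$. If $s,z$ lie in the same box of a level-$i$ cube, then $\sigma^2(z,a)\le2\sigma^2(s,a)+Cb_i$.

*Proof.* Let $w=P_hW(s,a)$ and $G=P_h[(W-w)^2](\cdot,a)$. Then $G\ge0$ on $\mathcal S$, $G(s)=\sigma^2(s,a)$ and $G(z)\ge\sigma^2(z,a)$. By Lemma A.1 and (F1), $G$ has an extension of bounded Sobolev norm.

Each side of a box has length at most its distance from $\{0,1\}$, or at most $2^{-2J}$. So $2s-z$ is within $2^{-2J}$ of $\mathcal S$ in every coordinate, and (F3) gives $G(2s-z)\ge-Cb_J$. By (F3) again,
$$G(z)\le2G(s)-G(2s-z)+Cb_i\le2G(s)+C'b_i.\qquad∎$$

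### A.2 Proof of Theorem 4.1

**The instances.** The origin $o$ will be an absorbing state. Fix the following objects, with all functions smooth and valued in $[0,1]$:

- disjoint closed cubes $R_1,\dots,R_K\subset(\frac12,1)^d$;
- $\chi$, with $\chi(o)=0$ and $\chi=1$ on $[\frac12,1]^d$;
- $\zeta$, equal to $1$ on $R_K$ and supported in $(\frac12,1)^d\setminus\bigcup_{j<K}R_j$;
- $\psi$, supported in $(-\frac12,\frac12)^d$ with $\psi(0)=1$.

When $R_j$ is split into $N$ equal cubic cells, let $\psi_y$ be $\psi$ rescaled to the cell with centre $y$. For any set $Y$ of centres,
$$\Big\|\sum_{y\in Y}\pm\psi_y\Big\|_{W^{\alpha,2}}\le C|Y|^{1/2}N^{1/q}.\tag{3}$$
Indeed, for cell side $w$, scaling and disjointness of supports bound the norm of integer order $l$ by $C|Y|^{1/2}w^{d/2-l}$. Interpolation gives order $\alpha$.

With $c_1=1/(30K)$, set
$$\eta=c_1T^{-\gamma},\qquad m=\eta^{K-1},\qquad v=\tfrac18\min\{1,(Hm)^{-1}\},\qquad\tau=c_1\min\{v,(v/T)^{\theta_1}\}.$$
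Split each $R_j$, $j<K$, into $\lceil\eta^{-1/\nu}\rceil^d$ cells, and split $R_K$ into $\lceil\tau^{-1/\nu}\rceil^d$ cells. For all $h\le H+1$ and $j\le K$, draw a cell centre $y_{h,j}\in R_j$ and a sign $\xi_h$, uniformly and independently.

The reward is $\chi(s)$. At step $h$, the pair $(s,a)$ moves to
$$\begin{cases}o&\text{with probability }1-\chi(s)+v\zeta(s)-\tau a\xi_h\psi_{y_{h,K}}(s),\\ y_{h+1,j+1}&\text{with probability }\eta\,\psi_{y_{h,j}}(s),\quad1\le j<K,\\ y_{h+1,1}&\text{otherwise.}\end{cases}$$
These are valid probabilities. By (3) and (F1), each has bounded RKHS norm, so Assumption 1 holds with a constant $B_0$.

**The cost of mistakes.** Run any policy from $s_\circ$. For $h\ge2$, the state $s_h$ is $o$ or some $y_{h,j}$. For $h\ge K+1$,
$$\Pr(s_h=y_{h,K})=m\Pr(s_{h-K+1}=y_{h-K+1,1})\le m,$$
and for smaller $h$ this probability is zero. The total probability of absorption is thus at most $2vHm\le1/4$.

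Every visited state other than $o$ moves to the next $y_{\cdot,1}$ with probability at least $3/4$. Hence $\Pr(s_h=y_{h,K})\ge m/2$ for $h\ge K+1$. The same absorption bound gives $V^*_{h+1}(y_{h+1,1})\ge\frac34(H-h)$. So the action $-\xi_h$ at $y_{h,K}$ has gap $V_h^*-Q_h^*\geq\frac32\tau(H-h)$.

Let $p_h=\hat\pi_h(-\xi_h\mid y_{h,K})$. The loss is the expected sum of gaps along $\hat\pi$, so
$$\mathcal L(s_\circ)\ge\tfrac34m\tau\sum_{h=K+1}^{H-1}(H-h)p_h.\tag{4}$$

We show below that $\mathbb Ep_h\ge0.4$. Any fixed weighted average of the $p_h$ is then at least $0.1$ with probability at least $1/3$. This probability includes the draw of the instance, so it is attained on some fixed instance. On that event, (4) gives $\mathcal L(s_\circ)\ge cH^2m\tau$.

If $Hm\ge1$, then $Hm\tau\ge c\min\{1,(H^{1+q}/T^K)^{\theta_1}\}$. If $Hm<1$, then $Hm\tau\ge cHT^{-\theta_K}$. In both cases $\mathcal L(s_\circ)\ge cH\Phi_K(T)$.

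**Part (a).** Fix $h\geq K+1$ and write $y_j=y_{h-K+j,j}$. Condition on the learner's randomness and on all parameters except $y_1,\dots,y_K,\xi_h$. For $j<K$, let *link $j$* be the transition to $y_{j+1}$ with probability $\eta\psi_{y_j}$ at step $h-K+j$. Cutting a link moves its probability to the default ("otherwise") outcome.

Consider three joint laws of the parameters and the transcript:

- $\mathsf P$ uses the true simulator;
- $\mathsf Q_1$ cuts, in round $\ell$, all links $j\ge\ell$;
- $\mathsf Q_0$ makes the same cuts and also removes the term containing $\xi_h$.

Under $\mathsf Q_0$, the answers in rounds $1,\dots,\ell$ involve only $y_1,\dots,y_\ell$. Under $\mathsf Q_1$ they may also involve $y_K$ and $\xi_h$.

Thus, under $\mathsf Q_1$ and for $j<K$, the queries in rounds $1,\dots,j$ are independent of $y_j$. In expectation, at most $T\eta^q$ of those made at step $h-K+j$ fall in its cell. Couple $\mathsf P$ and $\mathsf Q_1$ until their first disagreement. Only these queries can cause one, each with probability at most $\eta$. Therefore
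$$\mathrm{TV}(\mathsf P,\mathsf Q_1)\le KT\eta^{1+q}\le Kc_1.$$

Under $\mathsf Q_0$, the queries of all $K$ rounds are independent of $y_K$. In expectation, at most $T\tau^q$ step-$h$ queries fall in its cell. Each compares Bernoulli parameters $v$ and $v'$ with $|v-v'|\le\tau\le v/2$, at divergence at most $\tau^2/(v'(1-v'))\le3\tau^2/v$. The chain rule gives
$$\mathrm{KL}(\mathsf Q_0\|\mathsf Q_1)\le3T\tau^{2+q}/v\le3c_1^2.\tag{5}$$
Under $\mathsf Q_0$, the sign $\xi_h$ is independent of $(\hat\pi,y_K)$, so $p_h$ has mean $1/2$. By Pinsker's inequality, $\mathbb E_{\mathsf P}p_h\ge\frac12-Kc_1-2c_1\ge0.4$.

**Part (b).** Use the instances with $K=1$, for which $\mathsf Q_1=\mathsf P$. Under $\mathsf Q_0$, the point $y_{h,1}$ affects the simulator only at step $h-1$. By induction along the order of queries, a backward learner's queries and answers at steps $h,\dots,H$ are independent of $y_{h,1}$. So (5) holds however often the learner adapts. The full transcript under $\mathsf Q_0$ still does not involve $\xi_h$, and we conclude as in (a).

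**Part (c).** Take $K=1$, set $v=1/8$, and define $\tau$ from $v$ as before. Keep the terms containing $v$ and $\tau$ only at step $1$. Under $\mathsf Q_0$ for $h=1$, the point $y_{1,1}$ does not affect the simulator at all. Hence (5) holds for every learner and $\mathbb Ep_1\ge0.4$. The claim follows from $\mathcal L(y_{1,1})\ge2\tau(H-1)p_1$.

**Part (d).** We use Assouad's argument. Split $R_1$ into $N$ cells, with $1\le N/T^{q/(2+2q)}\le2^d$. Put $\tau=c_1T^{-\theta_*}$ and draw an independent uniform sign $\xi_y$ for each centre $y$. Rewards are again $\chi$.

Step 1 moves to a uniformly random centre. Step 2 moves to $s_\circ$ with probability $\frac12+\tau a\sum_y\xi_y\psi_y(s)$, and otherwise to $o$. Later steps move to $o$. Assumption 1 holds by (3), because $\tau N^{1/2+1/q}\le C$.

The loss is $2\tau$ times the average of $\hat\pi_2(-\xi_y\mid y)$ over $y$. Flipping $\xi_y$ changes the transcript law by a KL divergence of at most $17\tau^2$ times the expected number of step-2 queries in that cell. Averaged over $y$ and the signs, this is at most $17\tau^2T/N\le17c_1^2$. By Pinsker's and Jensen's inequalities, the mean error probability is at least $0.4$. Hence $\mathcal L(s_\circ)\geq\tau/5$ with probability at least $1/3$ on some instance. ∎

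### A.3 Proof of Theorem 4.2

Put $\Delta=n^{-\gamma}$ and
$$f_h=r_h/H+P_hW_{h+1},\qquad\phi_h=\hat f_h-f_h,\qquad\sigma_h^2=P_hW_{h+1}^2-(P_hW_{h+1})^2.$$

**The good event.** There are at most $2^{Jdu}$ families of $u$ cubes at any level, and polynomially many anchors in $n$. Apply Bernstein's inequality conditionally on earlier rounds and take a union bound. With probability at least $1-\delta/2$, for every round, step, sampled anchor and family $U$,
$$\hat P(U)\le2P(U)+|U|L/n_I,\qquad P(U)\le2\hat P(U)+|U|L/n_I,\tag{6}$$
where $P$ is the anchor's true next-state law.

Next, condition on rounds $1,\dots,K-1$ and on the round-$K$ answers at steps after $h$. This fixes $W_{h+1}$ and leaves the round-$K$ answers at step $h$ independent. By (F4) and a union bound, with probability at least $1-\delta/2$, every $f_h$ is feasible for its fit and every sample variance obeys (F4). Then $\|\hat f_h\|_{\mathcal H}\le\|f_h\|_{\mathcal H}\le B$, so $\|\phi_h\|_{\mathcal H}\le2B$. Moreover, at every anchor of every cube $I$,
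$$|\phi_h(z,a)|\lesssim\frac{\sigma_h(z,a)}{\sqrt{n\omega_h^K(I)}}+\frac1{n\omega_h^K(I)}.\tag{7}$$
For $n_I<2$, this follows from $|\phi_h|\le2B$.

The rest of the proof is deterministic on these events. In particular, it applies to data-dependent policies.

**Lemma A.4.** FM-VI stays within its budget. Moreover, let $\ell<K$, and let $U$ be a family of $u\ge1$ cubes of one level, all with $\omega_{h+1}^{\ell+1}\le t$. At every anchor of every cube $I$,
$$P_h(U|z,a)\le3\sqrt{ut}+\frac{6uL}{n\omega_h^\ell(I)}.\tag{8}$$

*Proof.* The families $U_j$ marked in one run with threshold $t$ are disjoint. By (1) and (6), each satisfies $\|P_h\mathbf 1_{U_j}\|_{\mathcal H}\ge\frac12\sqrt{|U_j|t}$. Lemma A.1 gives $t\sum_j|U_j|\le16B^2$. Summing over levels and thresholds yields $\sum_I\omega_h^\ell(I)\le CJ^2$. Each step therefore receives at most $CnJ^{d+2}\le T$ queries.

Inequality (8) is trivial if $t\ge1$ or $n_I=0$. Otherwise $2^{-Jd}\le t<1$, so some threshold $t'$ lies in $(t,2t]$. No cube of $U$ has mark $t'$. Thus (1) fails for $U$ at $t'$, and (6) gives (8). ∎

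Say that weights $\omega$ *cover a law $\mu$ with defect $m$* if, for every $t>0$ and every family $U$ of $u\ge1$ cubes of one level, all of weight at most $t$,
$$\mu(U)\lesssim mu^\gamma+\sqrt{ut}+(u/n)^{1/3}.\tag{9}$$
The key lemma says that each round multiplies the defect by $\Delta$.

**Lemma A.5.** Let $\mu_h$ be the law of $s_h$ under any policy and initial state. Then $\omega_h^\ell$ covers $\mu_h$ with defect $\Delta^{\min\{h,\ell\}-1}$. If the initial state is $s_\circ$, the defect can be taken to be $\Delta^{\ell-1}$.

*Proof.* Defect $1$ always holds. For $h=1$ and initial state $s_\circ$, defect $0$ holds, since $s_\circ\in U$ forces $t\ge1$. It remains to show that defect $m$ at $(h,\ell)$ gives defect $m\Delta$ at $(h+1,\ell+1)$. This implication is iterated at most $K-1$ times, so the hidden factor does not grow with $h$.

Take a family $U$ as in Lemma A.4. Put $g=P_h\mathbf 1_U$ and $\bar g=\max_ag(\cdot,a)$. Let
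$$\tau_0=12\Lambda\sqrt{ut}+(u/n)^{1/3}.$$
If $\tau_0\geq1$ there is nothing to prove. For $\tau\in[\tau_0,1]$, apply Lemma A.2 to $g$. By (2) and (8), each cube $I$ of the partition that meets $\{\bar g>\tau\}$ has
$$\omega_h^\ell(I)\le t':=\frac{24\Lambda uL}{n\tau}.$$
Suppose there are $u'\ge1$ such cubes at level $i$. Lemma A.2 gives $\tau\sqrt{u'}\lesssim b_i\le1$. Since weights dominate volumes, $b_i^q\le t'$. Combining these gives $\tau^{1+q}u'^{\,q/2}\lesssim u/n$. Using $q\ge2$ and $\tau\ge(u/n)^{1/3}$, we obtain
$$\tau u'^{\,\gamma}\lesssim\Delta u^\gamma,\qquad\tau\sqrt{u't'}\lesssim\sqrt{t'}\lesssim(u/n)^{1/3},\qquad\tau(u'/n)^{1/3}\lesssim n^{-1/3}.$$
Apply (9) to these cubes and sum over levels:
$$\tau\,\mu_h(\bar g>\tau)\lesssim m\Delta u^\gamma+(u/n)^{1/3}.$$
Finally,
$$\mu_{h+1}(U)\le\int\bar g\,d\mu_h\le\tau_0+\int_{\tau_0}^1\mu_h(\bar g>\tau)\,d\tau .$$
The last integral costs one logarithm, which proves (9) with defect $m\Delta$. ∎

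We now turn coverage into a bound on the regression error. Define $e(v)=(v/n)^{\theta_1}+\Delta$.

**Lemma A.6.** Suppose $\omega_h^K$ covers $\mu_h$ with defect $m_h$. Let $v\in[0,1]$ if $\nu<2$, and let $v=1$ otherwise. Then
$$|\phi_h|\,\mathbf 1\{\sigma_h^2\le v\}\lesssim e(v)+n^{-\theta_*}\quad\text{everywhere},\tag{10}$$
$$\mathbb E\big[\big(|\phi_h|\,\mathbf 1\{\sigma_h^2\le v\}\big)(s_h,a_h)\big]\lesssim m_he(v)+n^{-\theta_*}.\tag{11}$$

*Proof.* Note that $\theta_*\le1/3$. For $\tau\in[n^{-\theta_*},2B]$, let $E_\tau$ be the set of states at which some action has $|\phi_h|>\tau$ and $\sigma_h^2\le v$. Apply Lemma A.2 to $\phi_h$. Suppose $u\ge1$ level-$i$ cubes of the partition meet $E_\tau$, and write $b=b_i$. Then $\tau\le\tau\sqrt u\lesssim b$.

For each such cube, the anchors in (2) at a point of $E_\tau$ have variance at most $2v+Cb$. This is Lemma A.3, and it is trivial when $v=1$. By (2), (7) and $\tau\lesssim b$, all these cubes have weight at most some $t$ satisfying
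$$b^q\le t\lesssim\frac{v+b}{n\tau^2}.$$
There are two cases, and both use $q\ge3$.

- If $b\le v$, then $\tau^{2+q}u^{q/2}\lesssim v/n$. Since $\gamma(2+q)\le q/2$, we get $\tau u^\gamma\lesssim(v/n)^{\theta_1}$.
- If $b>v$, then $\tau^{1+q}u^{(q-1)/2}\lesssim1/n$. Since $(q-1)/2\ge1$, we get $\tau u^\gamma\lesssim\Delta$.

Thus $\tau u^\gamma\lesssim e(v)$. In particular, $E_\tau$ is empty unless $\tau\lesssim e(v)$, which proves (10).

We also have $t\lesssim1/(n\tau^2)\le n^{-q/(2+2q)}$, so
$$\tau\sqrt{ut}\lesssim b\sqrt t\le t^{1/2+1/q}\lesssim n^{-\theta_*},\qquad\tau(u/n)^{1/3}\lesssim n^{-1/3}\le n^{-\theta_*}.$$
Applying (9) and summing over levels gives $\tau\mu_h(E_\tau)\lesssim m_he(v)+n^{-\theta_*}$. Integration over $\tau$ proves (11). ∎

**Summing over the horizon.** Fix an initial state $s$, and let $\mathcal E(\pi)=\sum_h\mathbb E_\pi|\phi_h(s_h,a_h)|$. Since $f_h$ lies in the clipping interval, $|Q_h-f_h|\le|\phi_h|$. Telescoping gives
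$$V_1^\pi(s)/H-W_1(s)=\sum_h\mathbb E_\pi\big[f_h(s_h,a_h)-W_h(s_h)\big].$$
The right side is at most $\mathcal E(\pi)$ for every $\pi$, and at least $-\mathcal E(\hat\pi)$ for $\pi=\hat\pi$. Hence
$$\mathcal L(s)\le H\big(\mathcal E(\pi^*)+\mathcal E(\hat\pi)\big).\tag{12}$$

Next put $D_h=W_h(s_h)-P_hW_{h+1}(s_h,a_h)$. Under any policy, $D_h\ge-|\phi_h(s_h,a_h)|$ and $\sum_h\mathbb ED_h=W_1(s)\le1$. Shifting the index in $\sum_h\mathbb EW_{h+1}(s_{h+1})^2$ gives
$$\sum_h\mathbb E\sigma_h^2\le\sum_h\mathbb E\big[W_h(s_h)^2-P_hW_{h+1}(s_h,a_h)^2\big]\le2\sum_h\mathbb E(D_h)_+\le2+2\mathcal E(\pi).\tag{13}$$

Let $M=\sum_hm_h$, with the defects from Lemma A.5 at $\ell=K$. Taking $v=1$ in (11) gives, for every $\nu$,
$$\mathcal E(\pi)\lesssim Mn^{-\theta_1}+Hn^{-\theta_*}.\tag{14}$$

Now let $\nu<2$ and put $y=(M^{1+q}/n)^{\theta_1}$. If $M\le1$, then $Mn^{-\theta_1}\le y$. If $M>1$, take $v=1/M$. Where $\sigma_h^2>v$, inequality (10) at variance level $\sigma_h^2$ gives
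$$|\phi_h|\lesssim e(\sigma_h^2)+n^{-\theta_*}\le\frac{e(v)}v\sigma_h^2+n^{-\theta_*}.$$
Combining this with (11) and (13) yields
$$\mathcal E(\pi)\lesssim Me(1/M)\big(1+\mathcal E(\pi)\big)+Hn^{-\theta_*},\qquad Me(1/M)=y+y^{(2+q)/(1+q)}.$$
If $y$ is below a sufficiently small inverse polylogarithm, we absorb the term containing $\mathcal E(\pi)$ into the left side. Otherwise $\mathcal L(s)/H\le1\lesssim y$. With (12) and (14), in all cases
$$\mathcal L(s)/H\lesssim\min\{1,\ y,\ Mn^{-\theta_1}\}+Hn^{-\theta_*}.$$

For $s=s_\circ$ we have $M=H\Delta^{K-1}$, and the minimum equals $\Phi_K(n)$. For arbitrary $s$ we have $M\le K+H\Delta^{K-1}$, and the minimum is at most $C(\Phi_K(n)+n^{-\theta_1})$. For $\nu\ge2$, use (14) alone. Since $T\lesssim n$, the theorem follows. ∎

### A.4 Proofs of Corollaries 4.3 and 5.1

*Corollary 4.3.* Let $x=HT^{-(K-1)\gamma}$. The last two entries in $\Phi_K(T)$ are $T^{-\theta_1}x^{(1+q)/(2+q)}$ and $T^{-\theta_1}x$. Considering $x\ge1$ and $x<1$ separately gives
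$$\max\{\Phi_K(T),T^{-\theta_1}\}=\max\big\{\min\{1,(H^{1+q}/T^K)^{\theta_1}\},\ T^{-\theta_1}\big\}.$$
For $\epsilon\le c_0H$, parts (a) and (c) of Theorem 4.1 therefore force $T^K\ge cT_0$ and $T\ge c(H/\epsilon)^{2+q}$. Part (b) gives the same conclusion with $K=1$ for backward learners.

By Theorem 4.2, it suffices to take
$$T=\tilde O\big(T_0^{1/K}+(H/\epsilon)^{2+q}+(H^2/\epsilon)^{1/\theta_*}\big).$$
The condition $q\ge4K-2$ says that $1/\theta_*\le(1+q)/K$, so the third term is at most the first. FM-VI with $K=1$ is backward, which gives the remaining upper bound. ∎

*Corollary 5.1.* For fixed $H$, we have $\Phi_K(T)=\Theta(T^{-\theta_K})$, because $\theta_K\ge K/(2+q)$. The lower bounds are parts (a), (b) and (d) of Theorem 4.1. The upper bounds follow from Theorem 4.2 and $\theta_1\le\theta_*$, using one round for backward learners and sufficiently many rounds for unrestricted learners. Solving $\theta_K\ge\theta_*$ gives the number of rounds stated in Section 5. ∎
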